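# Constrained Secure Equilibria with Mean-Payoff Objectives: Three Players versus Four

Claude

*Autonomous unpublished manuscript*

**Summary.** We study turn-based games on finite graphs in which a player wins if the long-run average of her weights is nonnegative. The constrained existence problem asks whether such a game has a secure equilibrium (SE) in pure strategies with a prescribed set of winners. We prove that the problem is undecidable for four players, whether the averages are limits inferior or limits superior. For three players it is decidable for limits superior. For limits inferior it is decidable unless exactly one of the three players is required to win, a case we leave open. Both results come from zero-sum games in which one mean-payoff assumption must imply several mean-payoff guarantees, all taken as limits inferior. We show that these games are decidable with two guarantees and undecidable with three.

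**Keywords:** multi-player game, secure equilibrium, mean payoff, assume-guarantee synthesis, decidability

## 1. Introduction

In reactive synthesis, the components of a system are often modeled as players of a game on a graph, each with her own specification. A Nash equilibrium (NE) of this game does not protect a component against a change of behavior that is free for another component. A *secure equilibrium* (SE) gives such protection. It assumes that a player whose own payoff is unaffected prefers the others to lose.

Chatterjee, Henzinger and Jurdziński [7] introduced SE, and it became the basis of assume-guarantee synthesis [6]. De Pril et al. [10] proved that an SE exists for any number of players with Borel objectives. Synthesis, however, needs an equilibrium in which particular players win. Bruyère, Meunier and Raskin [4] solved this *constrained existence problem* for two players with real-valued mean payoffs. Mizuno, Takata and Seki [15] treated any number of players with win/lose objectives. They reduced the problem to zero-sum retaliation games and obtained decidability for Muller objectives.

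In this paper we keep the win/lose model of [15] and consider quantitative specifications, namely thresholds on long-run averages. Constrained existence of NE remains decidable for any number of players in this model, since punishing a player is an ordinary mean-payoff game (see [18] for real-valued payoffs). For SE, the answer changes between three and four players, as Table 1 shows.

**Table 1.** Decidability of the constrained SE existence problem.

| Objectives | At most 2 players | 3 players | 4 or more players |
|---|---|---|---|
| Mean-payoff-sup | decidable | decidable (Th. 3) | undecidable (Th. 5) |
| Mean-payoff-inf | decidable | decidable if the number of winners is not 1 (Th. 3) | undecidable, even if all must win (Th. 5) |

The first column follows from known results. The other two depend on games of the form "if the deviator meets her threshold, then everybody else does." We prove that these *assume-guarantee games* are decidable with two guarantees (Theorem 2) and undecidable with three (Theorem 4).

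Velner et al. [20] solved games with conjunctions of mean-payoff conditions. Velner [19] proved undecidability for arbitrary Boolean combinations, using several implications together with liveness conditions. Theorem 4 needs one implication and four atoms. Theorem 2 contrasts with the analogous energy games of Kupferman and Shamash Halevy [12], which are undecidable as soon as one side has two resources.

For decidability, we describe winning strategies by invariant subsets of the plane. This uses ideas from approachability [2], differential games [5], viscosity solutions [9] and the hyperplane technique of [8]. The invariant sets depend on the state and need not be convex. The main new step (Lemma 2) shows that the greatest ones are polygons, with a number of sides bounded independently of the weights. The undecidability proof follows the reset, simulate and challenge pattern of [19], with a counter encoding familiar from timed games [3].

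## 2. Definitions

### 2.1 Game Arena and Strategies

An $n$-player *arena* $\mathcal A$ is a finite directed graph whose set $S$ of states is partitioned among the players. Every state has an outgoing edge. A *play* is an infinite path. A *strategy* selects an outgoing edge after each finite path that ends in a state of its owner. Thus strategies are pure and may use unbounded memory. A strategy is *memoryless* if it depends only on the last state. We allow parallel edges. They can be removed by subdividing every edge, which preserves the signs of all the averages below.

### 2.2 Winning Objectives

For a weight function $f$ on edges and a play with edges $e_1e_2\cdots$, let
$$\underline f=\liminf_{t\to\infty}\frac1t\sum_{k\le t}f(e_k),\qquad \overline f=\limsup_{t\to\infty}\frac1t\sum_{k\le t}f(e_k).$$
The *mean-payoff-inf objective* of $f$ is the set of plays with $\underline f\ge0$. The *mean-payoff-sup objective* is the set of plays with $\overline f\ge0$. In decision problems, weights are rational. Boolean combinations of these objectives are prefix-independent and Borel, so the corresponding zero-sum games are determined [13].

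**Proposition 1.**

(a) [11] Consider an arena with players P and Q and a real weight function. The states split into two sets. In the first, P has a memoryless strategy that keeps the play in the set and makes every cycle there nonnegative. In the second, Q has one that keeps the play in the set and makes every cycle there negative.

(b) [20] Suppose that one player's objective is an intersection of mean-payoff-inf and mean-payoff-sup objectives. If the opponent wins from a state, then she wins with a memoryless strategy.

(c) [1] It is decidable whether a finite graph has a play from a given state that satisfies a given Boolean combination of such objectives.

### 2.3 Secure Equilibria

A *game* consists of an arena and objectives $\varphi_1,\dots,\varphi_n$. The *payoff profile* of a play is the vector $v\in\{0,1\}^n$ with $v_i=1$ exactly when the play is in $\varphi_i$. Player $i$ *prefers* $v'$ to $v$ if $v'_i>v_i$, or if $v'_i=v_i$, $v'\le v$ and $v'\ne v$.

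**Definition 1.** A strategy profile is an *SE* at $s$ if no player can obtain a payoff profile that she prefers by changing only her own strategy. The *constrained SE existence problem* asks, given a game, a state $s$ and a constraint $v$, whether some SE at $s$ has payoff profile $v$.

For a constraint $v$, put $\varphi_W=\bigcap_{v_i=1}\varphi_i$ and $\varphi_L=\bigcup_{v_i=0}\varphi_i$. The plays whose profile player $i$ does not prefer to $v$ form the set
$$\mathit{Ret}_i=\begin{cases}\varphi_W\cup\varphi_L\cup\neg\varphi_i&\text{if }v_i=1,\\ (\varphi_W\cup\varphi_L)\cap\neg\varphi_i&\text{if }v_i=0.\end{cases}$$
Let $A_v$ be the set of states from which, for each $i$, the players other than $i$ can jointly force $\mathit{Ret}_i$.

**Proposition 2** ([15, Theorem 1]). For prefix-independent Borel objectives, an SE at $s$ with payoff profile $v$ exists if and only if some play from $s$ with profile $v$ stays in $A_v$.

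### 2.4 Assume-Guarantee Games

**Definition 2.** An *assume-guarantee (AG) game with $k$ guarantees* is a zero-sum game between P and Q with weight functions $c,a_1,\dots,a_k$. In the *weak* game, P wins a play if
$$\underline c\ge0\ \Longrightarrow\ \underline a_j\ge0\text{ for all }j.$$
The *strict* game has $>$ in place of both occurrences of $\ge$.

A set $X\subseteq S$ is a *trap* if every Q-state in $X$ has all its successors in $X$ and every P-state in $X$ has a successor in $X$. Unions of traps are traps. A player's *attractor* of a set consists of the states from which that player can force a visit to the set.

## 3. Characterization of AG Games with Two Guarantees

In this section the weights $w=(c,a,b)$ are arbitrary reals. Put $d=(a-b)/2$ and $h=(a+b)/2$. For a finite path, $t$ denotes its length and $C,A,B,D,H$ denote the sums of $c,a,b,d,h$. Thus $\min(A,B)=H-|D|$. If $C>0$, the *point* of the path is $(D/C,H/C)$. It lies in
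$$K=\{(x,y):y\ge|x|\}$$
exactly when $A,B\ge0$.

All lines below are non-vertical and are identified with affine functions. A line $\ell(x)=px+q$ defines the weight function
$$w_\ell=h-pd-qc.$$
The sum of $w_\ell$ along a path is $C$ times the height of the path's point above $\ell$.

Let $X$ be a trap. A nonempty set $Y\subseteq X$ is *$\ell$-negative in $X$* if, in the arena restricted to $X$, Q has a memoryless strategy that keeps plays from $Y$ in $Y$ and makes every cycle in $Y$ negative for $w_\ell$. This property persists under small changes of $\ell$ and $w$.

A line $\ell$ *touches* a set $F$ at $z\in F$ if there is a $C^1$ function $\psi$ whose graph has tangent $\ell$ at $z$, such that the points of $F$ near $z$ lie on or above that graph. The tangent of a Lipschitz function at a point of differentiability touches its epigraph [16, Proposition 8.5].

**Definition 3.** For closed sets $U_s\subseteq K$ $(s\in S)$, write $X(z)=\{s:z\in U_s\}$ and $U_Y=\bigcup_{s\in Y}U_s$. The family $U$ is a *barrier* if the following hold.

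- **(B1)** Every $X(z)$ is a trap.
- **(B2)** If $\ell$ touches $U_Y$ at $z$, then $Y$ is not $\ell$-negative in any trap $X\supseteq X(z)$.

The *support* of $U$ is the trap $\{s:U_s\neq\emptyset\}$. The barrier is *$N$-simple* if each nonempty $U_s$ is the epigraph of a 1-Lipschitz function $g_s:\mathbb R\to\mathbb R$ with at most $N$ affine pieces.

Informally, P keeps the current point near $U_s$ whenever the current state is $s$. Condition (B2) says that Q cannot push the point out through the boundary.

**Theorem 1.** From an arena one can compute a number $N$ such that the following hold for all real weights $(c,a,b)$.

(a) If P wins the weak game from some state, there is an $N$-simple barrier with nonempty support.

(b) From every state in the support of an $N$-simple barrier, P wins the weak game without leaving the support.

We prove the theorem after four lemmas.

**Lemma 1.**

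(a) Let $U^k$ be a barrier for weights $w^k$, where $w^k\to w$. Let $U_s$ consist of the limits of all convergent sequences $z_j\in U_s^{k_j}$ with $k_j\to\infty$. Then $U$ is a barrier for $w$.

(b) For each $w$ there is a greatest barrier. Its nonempty sets are epigraphs of 1-Lipschitz functions.

*Proof.* (a) The sets $U_s$ are closed subsets of $K$. If $z_j\to z$, then $X^{k_j}(z_j)\subseteq X(z)$ for large $j$. Hence $X(z)$ is a union of traps.

Suppose that (B2) fails for $\ell,\psi,Y,X$ and $z=(x_0,y_0)$. In a small closed disk around $z$, the function $\Psi(x,y)=y-\psi(x)+(x-x_0)^2$ is positive on $U_Y\setminus\{z\}$. Pass to a subsequence along which $U^k_Y$ has points tending to $z$. Let $z_k$ minimize $\Psi$ on the part of $U_Y^k$ in the disk. Then $z_k\to z$, and there are lines $\ell_k\to\ell$ touching $U_Y^k$ at $z_k$. For large $k$, we have $X^k(z_k)\subseteq X$, and $Y$ is $\ell_k$-negative in $X$ for $w^k$. This contradicts (B2) for $U^k$.

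(b) Let $U_s$ be the closure of the union of the $s$-components of all barriers. Choose countably many barriers whose union is dense in every $U_s$, and list each of them infinitely often. By (a), $U$ is a barrier, and it is the greatest one.

The sets $U_s+K$ are closed subsets of $K$ and satisfy (B1). Suppose that $\ell$ touches $U_Y+K$ at $z+u$, where $z\in U_Y$ and $u\in K$. This set contains $z+\lambda u$ for all $\lambda\ge0$, so $u$ is zero or parallel to $\ell$. Translating the test function by $-u$ shows that $\ell$ touches $U_Y$ at $z$. Also, $z+u\in U_s+K$ for all $s\in X(z)$. Hence (B2) for $U$ implies (B2) for the enlarged family. By maximality $U_s+K=U_s$, which proves the assertion. ∎

**Lemma 2.** The greatest barrier is $N$-simple, for a number $N$ computable from the arena alone.

*Proof.* Let $U$ be the greatest barrier. By *the functions* we mean the functions $g_s$ of Lemma 1(b) together with $|x|$. There are at most $k=|S|+1$ of them.

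*Step 1: critical slopes.* Consider the total weights $\kappa=(c_\kappa,d_\kappa,h_\kappa)$ of the simple cycles. Discard those with $c_\kappa=d_\kappa=0$, whose $w_\ell$-weight does not depend on $\ell$. Add the vectors $(0,1,-1)$, $(0,1,1)$ and $(0,1,2)$, and keep one vector from each class of proportional vectors. Let $m$ be the number of vectors that remain.

Cut the $x$-axis at $0$ and at the numbers $d_\kappa/c_\kappa$ with $c_\kappa\neq0$. We work over one of the resulting open intervals $I_0$. If a line $\ell$ of slope $p$ passes through $z=(x,y)$, then
$$w_\ell(\kappa)=(d_\kappa-xc_\kappa)(\theta_\kappa(z)-p),\qquad \theta_\kappa(z)=\frac{h_\kappa-yc_\kappa}{d_\kappa-xc_\kappa}.\tag{1}$$
Let $\theta_1(z)\le\dots\le\theta_m(z)$ be the numbers $\theta_\kappa(z)$ in order. They are locally Lipschitz in $z$, and they always include $-1$, $1$ and $2$.

By (1), the sign of each $\theta_\kappa-p$ is constant along $\ell$ over $I_0$. Hence so is the sign of each $\theta_i-p$. Call $\ell$ an *$i$-line* if $p=\theta_i$ along it. Exactly one $i$-line passes through each point, so the $i$-lines are ordered by height.

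Call a Lipschitz function $f$ *$i$-steep* if $f'(x)\ge\theta_i(x,f(x))$ almost everywhere. The $i$-lines are the solutions of $y'=\theta_i(x,y)$. By the comparison principle for differential inequalities, $f$ is $i$-steep exactly when the $i$-line through $(x,f(x))$ never moves down as $x$ increases. An affine function that is not $i$-steep moves strictly down through the $i$-lines. We call it *$i$-flat*.

Say that a compact interval $I\subset I_0$ has *rank $i$* if each of the functions is affine or $i$-steep on $I$. Every such interval has rank $1$, because $\theta_1\le-1$. On an interval of rank $m$ all the functions are affine, because $\theta_m\ge2$. We shall divide any interval of rank $i<m$ into at most
$$r=(k^2+1)\bigl(2k(2k+m^2)+1\bigr)$$
intervals of rank $i+1$. Each function then has at most $r^m$ pieces on every compact subinterval of $I_0$, and at most $(m+2)r^m$ pieces on $\mathbb R$. Since $m$ is at most the number of simple cycles plus three, this proves the lemma.

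*Step 2: strips.* An $i$-flat function meets an $i$-steep function at most once. Cut at these at most $k^2$ abscissae, and let $I=[\alpha,\beta]$ be a resulting interval. *Mark* the $i$-lines through the endpoints of the graphs over $I$. Also mark every $i$-line $\ell$ for which $w_\ell$ vanishes on two of the $m$ vectors. At most $2k+m^2$ lines are marked.

An $i$-steep graph meets each marked line in an interval, possibly empty or a point. We cut $I$ at the ends of these intervals. It remains to show that an $i$-steep $g_s$ is $(i+1)$-steep wherever its graph is in the open strip between consecutive marked lines $\ell_0<\ell_2$.

Fix a strip entered by some $i$-steep $g_s$. Each function $f$ is of one of three kinds:

- *low:* $f\le\ell_0$ on $I$;
- *high:* $f\ge\ell_2$ on $I$;
- *crossing:* $f$ is $i$-steep, $f(\alpha)\le\ell_0(\alpha)$ and $f(\beta)\ge\ell_2(\beta)$.

For $i$-steep functions this follows from the marking. An $i$-flat $f$ satisfies $f\le g_s$ on $I$ or $f\ge g_s$ on $I$. In the first case $f(\alpha)\le\ell_0(\alpha)$, so $f$ is low. In the second case $f(\beta)\ge\ell_2(\beta)$, so $f$ is high.

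At each point of the open strip, exactly one vector has $\theta_\kappa=\theta_i$. By connectedness, each $\theta_\kappa-\theta_i$ has constant sign in the strip, and $\theta_i<\theta_{i+1}$ there. Call a line *intermediate* if it passes through a point of the open strip with slope strictly between $\theta_i$ and $\theta_{i+1}$. Equation (1) gives the following fact.

> $(*)$ All intermediate lines give the same sign to any given simple cycle. So do all $i$-lines in the open strip.

*Step 3: enlarging the barrier.* Take an $i$-line $\ell_1$ with $\ell_0<\ell_1<\ell_2$. Let $\Omega$ be the closed region over $I$ between $\ell_0$ and $\ell_1$. For $z\in\Omega$, let $\Sigma(z)$ be the segment of the $(i+1)$-line through $z$ that starts at $z$ and runs to the right as far as it stays in $\Omega$. Define
$$U'_s=U_s\cup\{z\in\Omega:\Sigma(z)\cap U_s\ne\emptyset\}.$$
We shall show that $U'$ is a barrier. This suffices. Maximality then gives $U'=U$. At a point of the graph of $g_s$ in the interior of $\Omega$, the $(i+1)$-line therefore lies on or above $g_s$ immediately to the left. Hence $g_s'\ge\theta_{i+1}$ there whenever the derivative exists, and $\ell_1$ can be taken arbitrarily close to $\ell_2$.

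The sets $U'_s$ are closed by compactness. For $z\in\Omega$, the set $X'(z)$ is the union of the traps $X(z')$ with $z'\in\Sigma(z)$, so (B1) holds. The inclusion $U'_s\subseteq K$ is clear if $|x|$ is low or high. If $|x|$ is crossing, its slope exceeds $\theta_i$. This slope is $\pm1$ and hence critical, so it is at least $\theta_{i+1}$. Moving left along an $(i+1)$-line therefore preserves membership in $K$.

*Step 4: condition (B2).* Suppose that a line $\ell$ of slope $p$ touches $U'_Y$ at $z$, and that $Y$ is $\ell$-negative in a trap $X\supseteq X'(z)$. By (B2) for $U$, we have $z\notin U_Y$. Thus $z\in\Omega$, no state of $Y$ has a low function, and $\Sigma(z)$ meets $U_Y$.

Let $f$ be the minimum of the crossing functions $g_s$ with $s\in Y$. It is crossing, and strictly below $\ell_2$ the set $U_Y$ coincides with its epigraph. Let $\ell^+$ be the $(i+1)$-line through $z$. Let $z^*=(x^*,f(x^*))$ be the first point of $\Sigma(z)$ in $U_Y$, and let $x_z$ be the abscissa of $z$. Since $z$ is strictly below $f$, we have $\alpha<x_z<x^*<\beta$, and $z^*$ lies in the open strip. In particular, $\ell^+$ is not an $i$-line.

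We first show that
$$\theta_i(z)\le p\le\theta_{i+1}(z).\tag{2}$$
The upper bound holds because $U'_Y$ contains the segment from $z$ to $z^*$. For the lower bound, take a point slightly left of $z$ on the $i$-line through $z$. It is below $f$ and above $\ell^+$. Its $(i+1)$-line stays above $\ell^+$, and so meets the graph of $f$ before $x^*$. The meeting point is in $\Omega$, since that line and $f$ are $i$-steep. All such points left of $z$ are therefore in $U'_Y$, which gives the lower bound.

By (2), $\ell$ is a limit of intermediate lines. By $(*)$, $Y$ is negative in $X$ for every intermediate line. Likewise, if $p=\theta_i(z)$, then $Y$ is negative in $X$ for every $i$-line in the open strip.

Every $z'$ near $z^*$ satisfies $X(z')\subseteq X(z^*)\subseteq X$. By (B2) for $U$, no line for which $Y$ is negative in $X$ touches $U_Y$ near $z^*$. In particular, no intermediate line does. Work in a neighborhood of $z^*$ where this holds and where $\theta_i<p_0<\theta_{i+1}$ for a constant $p_0$.

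The graph of $f$ reaches $\ell^+$ at $x^*$ from strictly above. Hence there are points $x_1<x^*$, arbitrarily close to $x^*$, with $\theta_i\le f'(x_1)<\theta_{i+1}$. The tangent at $x_1$ is not intermediate, so it is an $i$-line. This excludes $p=\theta_i(z)$, and we obtain
$$p>\theta_i(z).\tag{3}$$

Suppose that $f'(x_2)\ge\theta_{i+1}$ at a nearby $x_2>x^*$. Then $f(x)-p_0x$ attains its minimum on $[x_1,x_2]$ at an interior point, where an intermediate line touches $U_Y$. This is impossible. Consequently $f'=\theta_i$ almost everywhere just right of $x^*$. There the graph of $f$ follows the $i$-line through $z^*$, and so it remains in $\Omega$.

Now take a point slightly right of $z$ on the $i$-line through $z$. Its $(i+1)$-line is slightly below $\ell^+$, so it meets this part of the graph of $f$. All such points are in $U'_Y$. Hence $p\le\theta_i(z)$, contradicting (3). ∎

The next lemma obtains a barrier from a strategy.

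**Lemma 3.** Fix a starting state, a strategy $\sigma$ of P and a number $R$. Call a finite path from that state *good* if it is consistent with $\sigma$ and all its prefixes satisfy $C\ge-R$. Suppose that all sufficiently long good paths satisfy $A,B\ge0$. Let $U_s$ be the set of limits of points of good paths that end in $s$, along sequences with $C\to\infty$. Then $U$ is a barrier.

*Proof.* The sets $U_s$ are closed subsets of $K$. When $C$ is large, appending one edge consistent with $\sigma$ preserves goodness and does not change the limit point. This gives (B1).

Suppose that (B2) fails for $\ell,z,Y,X$, and let $\tau$ be the memoryless strategy that witnesses negativity. Choose a closed disk around $z$ that misses $U_s$ for all $s\notin X$. By compactness, every good path with large $C$ whose point is in the disk ends in $X$.

Take good paths ending in $Y$, with sums $C_k\to\infty$ and points tending to $z$. For a small $\lambda>0$, extend them by $\lfloor\lambda C_k\rfloor$ steps using $\sigma$ and $\tau$. During the extension, $C$ stays in $[C_k/2,2C_k]$ and the point stays within $O(\lambda)+o(1)$ of $z$. So the paths remain good and stay in $X$, and therefore in $Y$.

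The extension has $w_\ell$-weight at most $-\gamma\lambda C_k+O(1)$ for a fixed $\gamma>0$. Letting $k\to\infty$, we find a point of $U_Y$ within $O(\lambda)$ of $z$ and at least $\gamma\lambda/2$ below $\ell$. For small $\lambda$, this contradicts the assumption that $\ell$ touches $U_Y$ at $z$. ∎

For the converse, fix an $N$-simple barrier and restrict the arena to its support. For a state $s$ and a vector $(C,D,H)$ with $C>0$, define the *deficit*
$$\Delta=C\,g_s(D/C)-H\ \ge\ |D|-H.$$
As the play proceeds, the weights of its edges are added to the vector.

**Lemma 4.** For every $\eta>0$ there is $T_0$ such that the following holds for all $T\ge T_0$. Start from any state and any vector with $\eta T\le C\le T/\eta$ and $|D|\le T/\eta$. Stop after $T$ steps, or as soon as $C<\eta T$. Then P can ensure that, up to and including the stop, $\Delta$ exceeds its initial value by at most $\eta^2T$.

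*Proof.* For large $T$ we have $\eta T/2\le C=O(T)$ throughout. The ratio $D/C$ stays in a fixed compact interval $J$ and changes by $O(1/T)$ in one step. Implicit constants may depend on $\eta$, the game and the barrier, but not on the parameters $\nu,\lambda$ below. For $\nu\in(0,1)$, put
$$G_s(x)=\min_\xi\Bigl(g_s(\xi)+\frac{(x-\xi)^2}{2\nu}\Bigr).$$
This function is 1-Lipschitz, and $g_s-\nu/2\le G_s\le g_s$. Let $\Delta_\nu$ be the deficit defined with $G_s$ in place of $g_s$. It suffices to keep the increase of $\Delta_\nu$ within $O(\nu T)$ and then to choose $\nu$ small.

Fix $s$ and $x\in J$. Let $\xi$ attain the minimum, and put $z=(\xi,g_s(\xi))$. The parabola $\psi(u)=G_s(x)-(x-u)^2/(2\nu)$ lies below $g_s$ and passes through $z$. Its tangent $\ell$ at $z$ therefore has a slope $p$ with $|p|\le1$. Let
$$Z=\{s'\in X(z):G_{s'}(x)<G_s(x)\}.$$
Every $s'\in X(z)\setminus Z$ has $g_{s'}\ge\psi$. By (B2), no subset of $X(z)\setminus Z$ is $\ell$-negative in $X(z)$. Within $X(z)$, remove P's attractor of $Z$ and apply Proposition 1(a) to $w_\ell$ on the rest. Q's set must be empty. Hence P has a strategy that stays in $X(z)$ and keeps the sum of $w_\ell$ above $-O(1)$ until $Z$ is reached.

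Let $0<\lambda\le\nu^2$. A *block* starts at $s$ with $|D/C-x|<\lambda^2$. It follows this strategy until $Z$ is reached or $\lceil\lambda T\rceil$ steps have passed. Put $\ell'=\ell-\nu p^2/2$, so that $\ell'(x)=G_s(x)$. For all $u$ and all $s'\in X(z)$,
$$G_s(u)\ge\ell'(u)-2|u-x|,\qquad G_{s'}(u)\le g_s(\xi)+\frac{(u-\xi)^2}{2\nu}=\ell'(u)+\frac{(u-x)^2}{2\nu}.$$
During the block, $C\ell'(D/C)-H$ increases by at most $O(1)+O(\nu\lambda T)$, and $|D/C-x|=O(\lambda)$. For large $T$, the increase of $\Delta_\nu$ at any moment of the block is therefore at most
$$O(1)+O(\nu\lambda T)+O(\lambda^2T/\nu)=O(\nu\lambda T).$$
If the block ends in $Z$, the change is also at most $-\gamma\eta T/2+O(\lambda T)$, where $\gamma=\min_{s'\in Z}(G_s(x)-G_{s'}(x))>0$. Choose $\lambda=\lambda(s,x)$ so small that this is negative.

For each $s$, finitely many intervals $(x-\lambda^2,x+\lambda^2)$ cover $J$. P plays the corresponding blocks one after another. Each block has at least one step, since $s\notin Z$. Blocks that end in $Z$ cost nothing, blocks of full length cost $O(\nu)$ per step, and an unfinished block costs $O(\nu T)$. The total is $O(\nu T)$. ∎

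*Proof of Theorem 1.* Let $N$ be given by Lemma 2, and let $\mu\ge1$ bound the absolute values of the weights.

(a) By Lemma 2, it suffices to find any barrier with nonempty support. For an integer $\Lambda\ge1$ and a nonempty trap $X_0$, consider the family with $U_s=(0,\Lambda)+K$ on $X_0$ and $U_s=\emptyset$ elsewhere. We are done if one of these families is a barrier, so assume that none is.

Then (B2) fails for some line $\ell(x)=px+\Lambda$ with $|p|\le1$ and some $Y$ meeting $X_0$. The set $Y\cap X_0$ is $\ell$-negative in $X_0$. Starting from $X_0=S$, remove Q's attractor of this set within $X_0$, and repeat with the remaining trap. This yields a memoryless strategy of Q under which every cycle lies in one of the negative sets found, and every play eventually stays in one of them.

The same strategy $\tau$ arises for infinitely many $\Lambda$, so all its cycles have nonnegative $c$-weight. Hence $C\ge-R$ on every path consistent with $\tau$, where $R=|S|\mu$. Fix one of these values of $\Lambda$. There is $\gamma>0$ such that every play consistent with $\tau$ eventually satisfies $\min(A,B)-\Lambda C\le-\gamma t$. If P wins such a play, then $\underline a,\underline b\ge0$, and so
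$$\underline c\ge\gamma/\Lambda.\tag{4}$$

Let $\sigma$ be a winning strategy of P, and let $\delta\in(0,1)$. We claim that, after some finite path consistent with $\sigma$, the continuation of $\sigma$ satisfies the hypothesis of Lemma 3 for $(c,a+\delta,b+\delta)$. Otherwise, every such path has arbitrarily long continuations along which $C\ge-R$ and at whose end $\min(A,B)<-\delta t$, counting from the start of the continuation. Concatenate such continuations with rapidly increasing lengths. The result is consistent with $\sigma$ and has $\underline c\ge0$ and $\min(\underline a,\underline b)\le-\delta$, which is impossible.

Lemma 3 now gives a barrier $U^\delta$. Play the continuation of $\sigma$ against $\tau$. All prefixes of this play are good, and (4) holds. So $U^\delta$ has a point in a bounded set that does not depend on $\delta$. Let $\delta\to0$ and apply Lemma 1(a).

(b) Divide time into periods $[T,2T)$ with $T=2^j$. In period $j$, P uses Lemma 4 with $\eta=\eta_j$, where $\eta_j\to0$ so slowly that $2^j\ge T_0(\eta_j)$ for all large $j$. In the finitely many early periods he only stays in the support.

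P applies the lemma to $(C+\Gamma,D,H)$, where $\Gamma$ is a nondecreasing correction, initially $0$. Whenever $C+\Gamma<\eta T$, he raises $\Gamma$ to make $C+\Gamma=2\eta T$. He restarts the strategy of Lemma 4 after each raise and at the start of each period. Since $\Gamma=O(T)$, the hypotheses of the lemma hold for large $j$.

A period contains at most $2+\mu/\eta$ starts. Apart from the raises, the deficit therefore grows by at most $(2\eta^2+\mu\eta)T=o(T)$ in the period. Since $g_s$ has finitely many pieces, $Cg_s(D/C)$ is Lipschitz in $C$, uniformly in $D$. So the raises cost $O(\Gamma)$ in total, and
$$-\min(A,B)\le\Delta\le o(t)+O(\Gamma).$$
If $\underline c\ge0$, then $\Gamma=o(t)$, and hence $\underline a,\underline b\ge0$. ∎

## 4. Decidability of the Constrained SE Existence Problem

### 4.1 At Most Three Players

**Theorem 2.** The winning regions of weak and strict AG games with two guarantees are computable.

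*Proof.* It suffices to find a nonempty set of states from which P wins, or to conclude that there is none. By prefix independence, we can then remove P's attractor of that set and continue in the remaining arena.

For a fixed set $X$, the existence of an $N$-simple barrier with support $X$ is a first-order property of the weights over the ordered field of reals. Indeed, the functions $g_s$ have boundedly many real parameters, and negativity is a Boolean combination of polynomial inequalities. A line touches a piecewise affine epigraph at a point exactly when it passes through the point and lies on or below the function nearby. First-order sentences over the reals are decidable [17]. Theorem 1 thus settles the weak game.

For the strict game, write $w^{\varepsilon,\delta}=(c-\varepsilon,a-\delta,b-\delta)$. Let $\Phi_X$ be the following first-order sentence: for arbitrarily small $\varepsilon>0$, there are $\delta>0$ and an $N$-simple barrier for $w^{\varepsilon,\delta}$ with support $X$.

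Suppose that $\Phi_X$ holds, with witnesses $\varepsilon_k\to0$ and $\delta_k>0$. In phase $k$, P follows the strategy of Theorem 1(b) for $w^{\varepsilon_k,\delta_k}$. After at least one step, he ends the phase as soon as the average of $c$ over the whole path is below $\varepsilon_k$. If all phases end, then $\underline c\le0$. If phase $k$ lasts forever, then $\underline c\ge\varepsilon_k$, and so $\underline a,\underline b\ge\delta_k$. Thus P wins on $X$.

Conversely, let $\sigma$ win the strict game from some state. We show that for every small $\varepsilon>0$, some $w^{\varepsilon,\delta}$ with $\delta>0$ has a barrier with nonempty support. By Lemma 2 and the finiteness of $S$, some $\Phi_X$ with $X\ne\emptyset$ then holds.

If P can force $\underline c\le0$ from some state, apply Theorem 1(a) to $w^{\varepsilon,1}$. Otherwise, Proposition 1(a) gives a memoryless strategy $\tau$ of Q whose cycles are all positive for $c-\varepsilon$ when $\varepsilon$ is small. Choose $R$ so that the sums of $c-\varepsilon$ stay above $-R$ under $\tau$.

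Some continuation of $\sigma$ satisfies the hypothesis of Lemma 3 for some $w^{\varepsilon,\delta}$ with $\delta>0$. If not, we concatenate counterexamples for $\delta=1,1/2,1/3,\dots$ as in the proof of Theorem 1(a). This gives a play consistent with $\sigma$ that has $\underline c\ge\varepsilon$ and $\min(\underline a,\underline b)\le0$, a contradiction. The play of this continuation against $\tau$ shows that the barrier of Lemma 3 has nonempty support. ∎

**Theorem 3.** For at most three players, the constrained SE existence problem is decidable in each of the following cases.

(a) All objectives are mean-payoff-sup.

(b) All objectives are mean-payoff-inf, and the constraint is not a permutation of $(1,0,0)$.

*Proof.* By Propositions 1(c) and 2, it suffices to solve the games with objectives $\mathit{Ret}_i$. Let $w_i$ be the weight function of player $i$.

Call an intersection of sets $\varphi_j$ and $\neg\varphi_j$ a *cube*. Each $\neg\varphi_j$ has the form $\underline f>0$ or $\overline f>0$, where $f=-w_j$. Replacing $>0$ by $\ge1/k$ expresses a cube as an increasing union of objectives covered by Proposition 1(b). If the opponent wins against the cube, then one memoryless strategy works for infinitely many $k$, and hence against the cube itself. So games with a cube objective can be solved by enumerating memoryless strategies and using Proposition 1(c).

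Each $\mathit{Ret}_i$ is trivial, a cube or the complement of a cube, except in two situations with three players. We number the players so that $i=1$.

*All three players must win.* Then $\mathit{Ret}_1=\neg\varphi_1\cup(\varphi_2\cap\varphi_3)$. For inf objectives this is a weak AG game, and Theorem 2 applies.

For sup objectives, repeatedly remove the winning region of player 1 for one of the cubes $\varphi_1\cap\neg\varphi_j$ with $j=2,3$. She wins from all removed states. In the remaining arena, her opponents can force each of the two objectives $\neg\varphi_1\cup\varphi_j$ from every state. They alternate between the two strategies in nonempty phases, ending phase $k$ when the average of the current $w_j$ exceeds $-1/k$. If all phases end, both $\varphi_2$ and $\varphi_3$ hold. If a phase lasts forever, then $\varphi_j$ fails, and hence so does $\varphi_1$. In both cases $\mathit{Ret}_1$ holds.

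*Exactly one player must win, and it is not player 1.* This occurs only in (a). The complement of $\mathit{Ret}_1$ is $\varphi_1\cup(\neg\varphi_2\cap\neg\varphi_3)$. This is the strict AG game with weights $(-w_1,-w_2,-w_3)$ and with player 1 as P. Theorem 2 applies again. ∎

### 4.2 Four or More Players

We reduce from the halting problem for two-counter machines started with empty counters, which is undecidable [14]. The reduction passes through an auxiliary game. From now on, $e_1,e_2,e_3$ are the unit vectors of $\mathbb R^3$ and $\|\cdot\|$ is the maximum norm.

A *transfer game* is played on a finite graph with a *position* $z\in\mathbb R^3$ whose entries sum to $1$. At a *choice node*, its owner selects a successor. A *transfer node* has one successor and a nonzero integer vector $u$ whose entries sum to $0$. There P replaces $z$ by $z+\lambda u$, for a real $\lambda\ge0$ of his choice. A play that reaches one of the terminal nodes $\mathit{test}_j$ $(j=1,3)$ has *error* $\|z-e_j\|$. Q wins if she reaches a test with positive error.

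Given a machine $\mathcal M$, we represent counter values $m_1,m_2$ by the position $\langle x\rangle=(x,0,1-x)$ with $x=2^{-m_1}3^{-m_2}$. Put $r_1=2$ and $r_2=3$. The game consists of the following parts.

- **Start.** Perform the transfers $e_1-e_2$, $e_1-e_3$, $e_2-e_1$ and $e_3-e_1$, in this order. Q then chooses between $\mathit{test}_1$ and the first instruction.
- **Mult($r$)**, for $r\in\{2,3,\frac12,\frac13\}$. Perform the transfer $e_2-e_1$. Q may now branch off to a transfer $e_3-e_2$ followed by $\mathit{test}_3$. Otherwise, perform the transfer $6(r,-1,1-r)$. Q may now branch off to a transfer $e_1-e_3$ followed by $\mathit{test}_1$, or let the play continue.
- **Verify($\Pi$)**, for $\Pi\subseteq\{2,3\}$. P either goes to $\mathit{test}_1$, or performs Mult($r$) for some $r\in\Pi$ and returns to Verify($\Pi$).
- **Increment of counter $k$.** Perform Mult($1/r_k$) and go to the next instruction.
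- **Zero test and decrement of counter $k$.** P announces "zero" or "positive." After "zero," Q may branch off to Verify($\{r_{3-k}\}$). After "positive," Mult($r_k$) is performed, and Q may then branch off to Verify($\{2,3\}$). If Q does not branch off, the play goes to the instruction that matches the announcement.
- **Halt.** Q chooses between $\mathit{test}_1$ and $\mathit{test}_3$.

**Lemma 5.**

(a) Suppose that $\mathcal M$ does not halt. If the position after the four initial transfers is $e_1$, then P can keep it nonnegative and make the error $0$ at every test.

(b) Suppose that $\mathcal M$ halts. There are $k_0$ and $\delta\in(0,1)$ such that, from Start and any position, Q can force a test with error greater than $\delta$ within $k_0$ moves.

*Proof.* Enter Mult($r$) at $\langle x\rangle$ with $0<x\le1$. P can survive the first branch exactly when he has moved to $(0,x,1-x)$. He can then survive the second exactly when he has moved to $\langle rx\rangle$ and $rx\le1$.

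Consequently, P can survive Verify($\Pi$) exactly when $1/x$ is a product of elements of $\Pi$. If it is not, Q wins within a number of moves bounded in terms of $x$, because each multiplication at least doubles $x$. Thus P survives the challenge to an announcement exactly when the announcement is true. Faithful simulation proves (a).

If $\mathcal M$ halts, Q challenges the first deviation from its run, including an initial position other than $e_1$. If there is no deviation, she wins at Halt. So she forces a positive error within some number $k_0$ of moves.

For each node and each $k$, consider the set of pairs $(z,\varepsilon)$, with $\varepsilon\ge0$, such that P can avoid an error greater than $\varepsilon$ for $k$ moves. By backward induction, this set is a finite union of closed polyhedra. Indeed, choice nodes produce unions and intersections, and a transfer node adds the ray spanned by $(-u,0)$. The projection of the set for Start and $k_0$ onto the $\varepsilon$-axis is therefore closed. It omits $0$, so it omits some $\delta\in(0,1)$. This proves (b). ∎

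**Theorem 4.** Weak and strict AG games with three guarantees are undecidable. More precisely, from $\mathcal M$ one can construct an arena and weights $c,a_1,a_2,a_3$ such that the following hold at the initial state.

(a) If $\mathcal M$ does not halt, P can force: if $\underline c\ge0$, then $\underline a_j\ge\underline c$ for all $j$.

(b) If $\mathcal M$ halts, Q can force $\underline c>0$ and $\min_j\underline a_j<0$.

*Proof.* We turn the transfer game into an arena with vector weights $f=(f_1,f_2,f_3)$. Unspecified weights are zero, and choice nodes are unchanged.

- A new Q-state *refill* is the initial state. It has a loop of weight $e_1$ and an edge to Start.
- The node $\mathit{test}_j$ becomes a Q-state with a loop of weight $-e_j$ and an edge to *refill*.
- A transfer node with vector $u$ becomes a P-state. P can move to its successor, or take an edge of weight $u$ to a new Q-state. From there Q either returns to the transfer node or *aborts* to *refill*.

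Put $c=f_1+f_2+f_3$ and $a_j=f_j+c$. Let $V$ be the sum of $f$ along the path so far, and let $C=V_1+V_2+V_3$. We regard $V_1,V_2,V_3$ as three accounts. Transfers preserve $C$, and the $a_j$-sum is $V_j+C$.

(a) At Start, P first moves the positive balances of accounts 2 and 3 into account 1. He then clears their negative balances from account 1. Unless Q aborts, he reaches $V=C_0e_1$, where $C_0$ is the current value of $C$. During these transfers, no account falls below the minimum of $0$, $C_0$ and its own earlier value.

If $C_0\le0$, P transfers nothing more until the next visit to Start. Every account then stays at least $\min(0,C)$ up to the next visit to *refill*.

If $C_0>0$, P imitates the strategy of Lemma 5(a) at scale $C_0$. For each vector $u$, he keeps the total number of uses of $u$ in this simulation equal to the integer part of $C_0$ times the total ideal amount for $u$. Let $\beta$ be the sum of the norms of the transfer vectors. After each complete transfer, $\|V-C_0z\|\le\beta$. Since $z\ge0$, all accounts stay at least $-\beta$, also in the middle of transfers. At $\mathit{test}_j$ we have $z=e_j$. The other two accounts are then within $\beta$ of zero, so $V_j\ge C-2\beta$ however long Q loops.

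No account decreases at *refill*. By induction, $V_j\ge-2\beta-\Gamma$ at all times, where $\Gamma\ge0$ is the largest value of $-C$ so far. If $\underline c\ge0$, then $\Gamma=o(t)$. Hence $V_j+C\ge C-o(t)$, as required.

(b) At *refill*, Q loops until $C\ge t/2$ and $V_j>-C$ for all $j$. Let $C_0>0$ be the resulting value of $C$. She then follows the strategy of Lemma 5(b) with $z=V/C_0$, but aborts as soon as some $V_j\le-2C_0$. At an abort, the $a_j$-sum is at most $-C_0$.

Until an abort, all accounts lie between $-2C_0$ and $5C_0$. So each transfer lasts $O(C_0)$ steps. If there is no abort, the play reaches some $\mathit{test}_j$ within $O(C_0)$ steps, with $\|V-C_0e_j\|>\delta C_0$. The entries of $V-C_0e_j$ sum to zero, so one of them, say entry $k$, is below $-\delta C_0/2$. Q loops until $C=\lceil\delta C_0/8\rceil$ and then returns to *refill*. The loop leaves $V-Ce_j$ unchanged. Just before she returns,
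$$V_k+C\le-\delta C_0/2+2C\le-\delta C_0/4+2.$$

Throughout such a round, $t=O(C_0)$ and $C\ge\delta C_0/8$, with constants independent of the round. The loop at *refill* does not decrease $C/t$, because $C\le t$. Hence $\underline c>0$. There are infinitely many rounds, and $C_0\to\infty$. In every sufficiently late round, the average of some $a_k$ falls below a fixed negative constant. Thus $\min_k\underline a_k<0$. ∎

**Theorem 5.** For each fixed $n\ge4$, the constrained SE existence problem is undecidable in both of the following cases.

(a) All objectives are mean-payoff-inf, and the constraint is $(1,\dots,1)$.

(b) All objectives are mean-payoff-sup, and the constraint is $(0,0,0,1,\dots,1)$.

*Proof.* Additional players can copy the objective of player 4 and own no states, so assume $n=4$. Take the arena of Theorem 4 and add a new starting state owned by player 1. From it she can either enter that arena or move to a sink with a single loop.

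(a) Give the players the weights $(c,a_1,a_2,a_3)$, with weight zero at the sink. Player 1 owns the Q-states and player 2 owns the P-states. Player 1 prefers a profile to $(1,1,1,1)$ exactly when she wins and someone else loses.

If $\mathcal M$ halts, she can force such a profile by Theorem 4(b), so the required SE does not exist. Otherwise, let player 1 move to the sink and let player 2 use the strategy of Theorem 4(a). After any deviation of player 1, either she loses or everybody wins. No other player can change the outcome. Hence this is the required SE.

(b) Give the players the weights $(-c,-a_1,-a_2,-a_3)$, with weights $(-1,-1,-1,0)$ at the sink. Now player 1 owns the P-states and player 2 owns the Q-states. She prefers a profile to $(0,0,0,1)$ exactly when she wins or everybody loses. Inside the arena of Theorem 4, player 1 wins if and only if $\underline c\le0$, and player $j+1$ wins if and only if $\underline a_j\le0$.

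If $\mathcal M$ does not halt, player 1 can force a preferred profile by Theorem 4(a), so the required SE does not exist. If $\mathcal M$ halts, let player 1 move to the sink and let player 2 use the strategy of Theorem 4(b). If player 1 deviates, she loses and someone else wins. Hence this is the required SE. ∎

## 5. Conclusion

With mean-payoff-sup objectives, the constrained SE existence problem is decidable for at most three players and undecidable for four or more. The same boundary holds for mean-payoff-inf objectives when all players are required to win. In both cases it reflects the boundary between two and three guarantees in AG games.

We have not settled the case of three players with mean-payoff-inf objectives and exactly one winner. Our decision procedure uses a very large bound on the number of polygon sides, and the exact complexity of the decidable cases also remains open.
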